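# A Provably Hard Phase in Wide Multi-Layer Estimation, Assuming Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a Gaussian vector in $\mathbb R^n$ from $\alpha n$ outputs of a network with $D$ hidden sign layers and known i.i.d. Gaussian weights. The hidden widths are polynomial and much larger than $n\log n$, and the output noise is inverse polynomial. We show that a wide-layer form of multi-layer approximate message passing reaches an explicit mean-squared error, which vanishes exactly when $\alpha\ge 2^D$. Assuming that learning with errors is hard, which follows from worst-case quantum hardness of lattice problems, we prove in two settings that no efficient algorithm does better. With equal widths and a small amount of noise in the first hidden layer, this holds for every $\alpha$. With noiseless hidden layers, it holds below an explicit value of $\alpha$ that depends on the widths. Both settings contain ranges of parameters in which this error is positive while the Bayes-optimal error tends to zero.

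Many inference problems have a range of parameters in which the data determine the signal but approximate message passing (AMP) does not find it. Manoel, Krzakala, Mézard and Zdeborová [1] found such a range in the multi-layer generalized linear model (ML-GLM), notably for a decoder with sign activations and very small output noise. They called it the hard phase, and noted that the name rests on the failure of one algorithm, their multi-layer AMP (ML-AMP). Their free energy and state evolution have since been proved under regularity assumptions [2]–[4]. Whether another efficient algorithm can do better has remained open. We answer this question for a class of sign decoders with wide hidden layers and inverse-polynomial output noise, under a standard cryptographic assumption.

Section I states the model and the result. Section II gives the algorithm and proves its state evolution. Section III uses the free energy to prove the matching lower bound, and Section IV describes the resulting hard phases.

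## I. Problem statement

**Decoder model:** Fix $D\ge1$, $\alpha>0$ and $b>0$. Let $m=\lfloor\alpha n\rfloor$ and $N_0=n$, and let $N_1,\dots,N_D=N$ be the hidden widths. The signal is $x\sim\mathcal N(0,I_n/n)$, and

$$
h^1=\frac{\operatorname{sgn}(G_1x+\delta\xi)}{\sqrt{N_1}},\qquad h^\ell=\frac{\operatorname{sgn}(G_\ell h^{\ell-1})}{\sqrt{N_\ell}},\qquad y=Wh+\sqrt\Delta\,z, \tag{1}
$$

where $h=h^D$. The matrices $G_\ell\in\mathbb R^{N_\ell\times N_{\ell-1}}$ and $W\in\mathbb R^{m\times N}$ and the noises $\xi,z$ have independent standard Gaussian entries. This is the ML-GLM with $D+1$ matrices, numbered here from the signal side. We assume throughout that

$$
\frac{N_\ell}{n\log n}\to\infty,\qquad N_\ell\le n^{O(1)},\qquad 0\le\delta\to0,\qquad \Delta=n^{-b}. \tag{2}
$$

An estimator $\hat x$ sees $y$ and all the matrices. Its mean-squared error (MSE) is $\mathbb E|x-\hat x|^2$, so $\hat x=0$ has MSE $1$. The minimum over all estimators is the MMSE. We project estimates on the ball of radius 2, which increases the MSE by at most $o(1)$.

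**Hardness assumption:** *Efficient* means computable by randomized circuits of polynomial size. Reals are read and sampled to polynomially many bits, and as usual we ignore the exponentially small rounding errors.

**Assumption (LWE).** *Fix any $c>0$. Let $\beta=k^{-c}$ and let $Q$ be the least prime above $k^{c+1}$. For a uniform secret $\mathbf s\in\mathbb Z_Q^k$, consider polynomially many samples $(\mathbf a,\ \mathbf a\cdot\mathbf s/Q+e \bmod 1)$, with $\mathbf a$ uniform in $\mathbb Z_Q^k$ and $e\sim\mathcal N(0,\beta^2)$. Every efficient test distinguishes them from uniform samples with advantage $k^{-\omega(1)}$.*

By Regev's theorem [5], if this fails, then polynomial-size quantum circuits approximate the lattice problems GapSVP and SIVP within a polynomial factor, on every lattice, in infinitely many dimensions.

**Main result:** Let $\kappa(q)=\frac2\pi\arcsin q$, and let $K=\kappa^{\circ D}$ be its $D$-fold iterate. On $[0,1]$ the function $K$ is strictly convex, with $K'(0)>0$. The chain rule gives

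$$
\psi(q):=\frac{(1-q)K'(q)}{1-K(q)}=\prod_{\ell=0}^{D-1}\frac{\tan(\varphi_\ell/2)}{\varphi_\ell},\qquad \varphi_\ell=\arccos\kappa^{\circ\ell}(q). \tag{3}
$$

Thus $\psi$ decreases from $(2/\pi)^D$ at $q=0$ to $2^{-D}$ at $q=1$. For $\alpha<2^D$, let $q_*\in(0,1)$ be the unique solution of $q=\alpha\psi(q)$. For $\alpha\ge2^D$, let $q_*=1$.

The lower bound needs one of the following conditions.

- **(H1)** $\delta=0$, $N_\ell=\lceil n^{a_\ell}\rceil$ with constants $a_\ell>1$, and $\alpha<\min_\ell 2^\ell(a_\ell-1)/a_D$.
- **(H2)** $N_1=\dots=N_D=N$ and $\delta\ge 2^{D+6}\,n\log N/N$.

**Theorem 1.** *Assume (2), and let $n\to\infty$.*

1. *For every $\nu>0$, a fixed number of iterations of the efficient algorithm (5) below gives $\limsup\mathrm{MSE}\le1-q_*+\nu$.*
2. *Assume LWE, and either (H1) or (H2). Then every efficient estimator has $\liminf\mathrm{MSE}\ge1-q_*$.*
3. *The MMSE tends to zero if $\delta=0$, $N_1=\lceil n^{a_1}\rceil$ and $\alpha b>2(a_1-1)$. It also tends to zero if $N_1\delta=O(n\log n)$ and $\alpha b$ exceeds a constant depending only on the implied constants here and in (2).*

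Parts 1 and 3 are unconditional. To prove part 2, we replace $W$ by a matrix whose columns lie near a secret lattice. No efficient algorithm notices the replacement. With the new weights, we show that message passing is Bayes-optimal.

**Context:** AMP is known to be optimal, in various models, within restricted classes of algorithms. These include first-order methods [6], polynomials of constant degree [7] and, for the spiked Wigner model under a stability condition, polynomials of degree $o(n)$ [8]. Reductions from planted clique and its variants [9] cover all efficient algorithms, but they start from average-case conjectures and generally lose constants.

Worst-case lattice assumptions give hardness for periodic neurons of growing frequency [10], for symmetric perceptrons with vanishing margin [11], and for finding near-collisions in networks with a compressing Gaussian layer [12]. The closest work is [13] on sparse regression, where the design is either ill-conditioned or does not identify the signal. None of these reductions determines the limiting error of efficient estimation. The infinite-width limit of (1) is a Gaussian random field, and inference from such fields was studied with replicas in [14], [15].

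Several of our tools are borrowed. Replacing a matrix by an indistinguishable one that loses information is the lossy-mode technique of [16], [17]. We combine it with Gaussian sampling on lattice cosets [18]. The state evolution uses Gaussian conditioning [19], [20], and Lemma 5 is an area argument in the manner of [21], [22]. A lossy mode alone only shows that exact recovery fails. Obtaining the exact error requires Lemmas 6 and 7, which show that the fine digits of the output carry almost no information about the coarse position of $x$.

## II. Algorithm and analysis

The lower bound will use the algorithm in a slightly more general setting. In this section the output noise variance tends to some $\theta\ge0$. The algorithm also receives side information of strength $s\ge0$,

$$
T_s=\sqrt s\,x+\zeta,\qquad \zeta\sim\mathcal N(0,I_n/n).
$$

Theorem 1 concerns $s=\theta=0$.

**Wide ML-AMP:** Define

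$$
q_0=\frac s{1+s},\qquad v_t=\theta+1-K(q_t),\qquad \frac{q_{t+1}}{1-q_{t+1}}=s+\frac{\alpha K'(q_t)}{v_t}. \tag{4}
$$

The sequence $q_t$ is strictly increasing in $[0,1)$.

Let $\sigma_q(g)=\mathbb E\operatorname{sgn}(g+\sqrt{1-q}\,Z)$, with $Z$ standard Gaussian. Let $F_q:\mathbb R^n\to\mathbb R^N$ be the hidden part of (1), with $\delta=0$ and with the sign in layer $\ell$ replaced by $\sigma_{\kappa^{\circ(\ell-1)}(q)}$.

Start from $u^0=(1-q_0)\sqrt s\,T_s$. Given $u^0,\dots,u^t$, let $f^t=F_{q_t}(u^t)$, and let $J_t$ be the Jacobian of $F_{q_t}$ at $u^t$, with $J_{-1}=0$. Let $\Pi_t$ project on the orthogonal complement of $u^0,\dots,u^t$, and set

$$
A_t=(J_t-J_{t-1})\Pi_t,\qquad \bar J_t=\sum_{i\le t}A_i .
$$

The update is

$$
\begin{aligned}
r^t&=y-Wf^t+c_t\,r^{t-1},\\
u^{t+1}&=(1-q_{t+1})\Big[\sqrt s\,T_s+\frac{\alpha}{v_t}\Big(K'(q_t)u^t+\frac1m\bar J_t^{\top}W^{\top}r^t\Big)\Big],
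\end{aligned}\tag{5}
$$

with Onsager coefficients $c_0=0$ and $c_t=(1-q_t)K'(q_{t-1})/v_{t-1}$.

This is a simplification of ML-AMP. In a wide hidden layer each backward message is small, so the backward pass can be linearized. Formally expanding the state evolution of [1] to first order in these messages gives the fixed points of (4). Our proofs concern (5) and do not use that expansion.

**State evolution:** We write $\approx$ when a difference tends to zero in probability, in Euclidean or operator norm.

**Proposition 2.** *For each fixed $t$, $|x-u^t|^2\approx1-q_t$ and $|h-f^t|^2\approx1-K(q_t)$.*

We first describe the geometry of the hidden layers.

**Lemma 3.** *Fix $q,q'\in[0,1)$ and a constant $c$. Let $u,u'$ be random vectors, possibly depending on the weights, with $|u|^2\approx q$, $|u'|^2\approx q'$ and $u\cdot u'\approx c$. Let $(f,J)$ and $(f',J')$ be the values and Jacobians of $F_q$ at $u$ and of $F_{q'}$ at $u'$. If orthogonal projectors satisfy $\Pi u=\Pi'u=\Pi'u'=0$, then*

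$$
f\cdot f'\approx K(c),\qquad \Pi J^{\top}f'\approx K'(c)\Pi u',\qquad \Pi J^{\top}J'\Pi'\approx K'(c)\Pi\Pi'.
$$

*The first two relations also hold for $(u',f')=(x,h)$, with $q'=1$.*

*Proof.* Condition on $x$, and fix $u,u',\dot u,\dot u'$ in the ball of radius 2. Follow five vectors through the layers: the two smoothed activations, their derivatives in the directions $\dot u,\dot u'$, and $h^\ell$.

Given layer $\ell-1$, the coordinates in layer $\ell$ are i.i.d. and, after multiplication by $\sqrt{N_\ell}$, sub-Gaussian. By Bernstein's inequality, the Gram matrix is within any fixed $\nu$ of its conditional mean, except with probability $e^{-c_\nu N_\ell}$. That mean is a continuous function of the previous Gram matrix and of $\delta$.

With high probability the five vectors are $n^{O(1)}$-Lipschitz in $(u,u',\dot u,\dot u')$. By (2), we can take a union bound over a net of $e^{O(n\log n)}$ points. The final Gram matrix is therefore uniformly close to a continuous function of the initial one.

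It remains to evaluate this function. If $g,g'$ are centered Gaussians with variances $q,q'$ and covariance $c$, then

$$
\mathbb E\,\sigma_q(g)\sigma_{q'}(g')=\kappa(c),\qquad \mathbb E\,\sigma_q'(g)\sigma_{q'}'(g')=\kappa'(c).
$$

Here $\sigma_1=\operatorname{sgn}$, and its derivative is twice a Dirac mass. Let $\dot g,\dot g'$ be jointly Gaussian with $g,g'$, with $\dot g$ independent of $g$ and $\dot g'$ independent of $(g,g')$. Integration by parts gives

$$
\begin{aligned}
\mathbb E[\dot g\,\sigma_q'(g)\sigma_{q'}(g')]&=\kappa'(c)\,\mathbb E[\dot gg'],\\
\mathbb E[\dot g\dot g'\sigma_q'(g)\sigma_{q'}'(g')]&=\kappa'(c)\,\mathbb E[\dot g\dot g'].
\end{aligned}
$$

The first identity also shows that the orthogonality conditions pass to the next layer. Iterating over the layers proves the lemma. ∎

*Proof of Proposition 2.* Append $z$ to $W$ as an extra column. Append the noise standard deviation to $h$, and zeros to $f^t$ and $A_t$. Divide $W,y,r^t$ by $\sqrt m$. Then $y=Wh$ and $|h|^2\approx1+\theta$, and $W$ has i.i.d. $\mathcal N(0,1/m)$ entries. By Lemma 3, it suffices to prove by induction on $t$ that

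$$
u^i\cdot u^j\approx u^i\cdot x\approx q_i\qquad(i\le j\le t). \tag{6}
$$

This holds for $t=0$.

*Step 1: geometry.* Put $\lambda_0=K'(q_0)$ and $\lambda_i=K'(q_i)-K'(q_{i-1})$, all positive. Under (6), we have $\Pi_ix\approx x-u^i$, and $\Pi_iu^j\approx u^j-u^i$ for $j\ge i$. Lemma 3 gives, for $i,j\le t$,

$$
A_i^{\top}A_j\approx\mathbf 1_{i=j}\lambda_i\Pi_i,\qquad A_i^{\top}f^j\approx\lambda_i\Pi_iu^j,\qquad A_i^{\top}h\approx\lambda_i\Pi_ix. \tag{7}
$$

Define $d_0=f^0$, $\rho_{-1}=h$, and

$$
d_t=f^t-f^{t-1}-\bar J_{t-1}(u^t-u^{t-1}),\qquad \rho_t=h-f^t-\bar J_t(x-u^t).
$$

Then

$$
\rho_{t-1}=d_t+A_t(x-u^t)+\rho_t. \tag{8}
$$

By (7) and Lemma 3, the vectors $d_0,\dots,d_t,\rho_t$ and the ranges of $A_0,\dots,A_t$ are asymptotically orthogonal. Moreover,

$$
\begin{aligned}
|d_t|^2&\approx K(q_t)-K(q_{t-1})-K'(q_{t-1})(q_t-q_{t-1}),\\
|\rho_t|^2&\approx\theta+1-K(q_t)-K'(q_t)(1-q_t).
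\end{aligned}
$$

Both limits are positive by strict convexity. Also $|d_0|^2\approx K(q_0)>0$, unless $s=0$, in which case $d_0=0$ and we omit it. Let $\mathcal E_t$ be the span of this well-conditioned family. It contains $h,f^0,\dots,f^t$ and has dimension $O(n)$.

*Step 2: conditioning.* Apply Gram–Schmidt to $h,f^0,f^1,\dots$ to get $e_{-1},e_0,e_1,\dots$, and to $r^0,r^1,\dots$ to get $w_0,w_1,\dots$, skipping zero vectors. Reveal $We_{-1},We_0,W^{\top}w_0,We_1,\dots$ in this order. Gaussian conditioning gives

$$
We_i=P^\perp\chi_i+\sum_{j<i}(\gamma_j\cdot e_i)w_j,\qquad W^{\top}w_j=P^\perp\gamma_j+\sum_{i\le j}(\chi_i\cdot w_j)e_i .
$$

Each $\chi_i$ and $\gamma_j$ has i.i.d. $\mathcal N(0,1/m)$ entries and is independent of what precedes it. In each formula, $P^\perp$ removes the components along the vectors in the sum, and these components are $\approx0$.

The linear map $\Xi:e_i\mapsto\chi_i$ is asymptotically an isometry. We have $y=\Xi h$ and

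$$
Wf^t\approx\Xi f^t+\sum_{j<t}(\gamma_j\cdot f^t)w_j,\qquad W^{\top}r^t\approx\sum_{j\le t}(w_j\cdot r^t)\gamma_j+\sum_{i\le t}(\chi_i\cdot r^t)e_i. \tag{9}
$$

The computation of $u^t,f^t,A_t$ uses the vectors $\gamma_j$, $j<t$, only through their projections on $\mathcal E_{t-1}$. These projections have norm $O(1)$. The remaining components are still conditionally independent Gaussians.

*Step 3: induction.* Write $g_{ij}=A_i^{\top}\gamma_j$. Along with (6), we prove the following.

- (a) $\gamma_j\cdot\rho_t\approx0$ for $j\le t$.
- (b) The vectors $x$, $\zeta$ and $g_{ij}$, $i,j\le t$, are asymptotically orthogonal, and $|g_{ij}|^2\approx\lambda_i/\alpha$.
- (c) $r^t\approx\Xi(h-f^t)$.
- (d) $u^{t+1}\approx q_{t+1}x+(1-q_{t+1})\zeta^{t+1}$, where $\zeta^{t+1}=\sqrt s\,\zeta+\frac\alpha{v_t}\sum_{i,j\le t}(w_j\cdot r^t)g_{ij}$.

Assume (6) at time $t$ and (a)–(d) at earlier times. Fix $j<t$. By (a), the projection of $\gamma_j$ on $\mathcal E_{t-1}$ has asymptotically no component along $\rho_{t-1}$. By Step 1, both $d_t^{\top}$ and $A_t^{\top}$ therefore send it to $\approx0$.

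The unused component of $\gamma_j$ has inner product $\approx0$ with $d_t$. Its image under $A_t^{\top}$ is Gaussian, and $m$ times its covariance equals $\lambda_tI_n$ up to a term of bounded rank and norm and a term of vanishing norm. Together with (8), this proves (a) and (b) for $j<t$. For $j=t$ they hold by (7), because $\gamma_t$ is fresh.

Next, $\gamma_j\cdot h\approx0$. So for $j<t$, the definition of $\rho_t$, with (a), (b) and the previous (d), gives

$$
\gamma_j\cdot f^t\approx\sum_{i\le t}g_{ij}\cdot u^t\approx c_t\,w_j\cdot r^{t-1}.
$$

The Onsager term thus cancels the sum in the first relation of (9), which proves (c). The last sum in (9) is then $\approx h-f^t$. By (7), $\bar J_t^{\top}(h-f^t)\approx K'(q_t)(x-u^t)$. Substituting in (5) proves (d).

Finally, (c) gives $r^i\cdot r^t\approx v_t$ for $i\le t$. Hence

$$
\zeta^{i+1}\cdot\zeta^{t+1}\approx s+\frac{\alpha K'(q_i)}{v_i}=\frac{q_{i+1}}{1-q_{i+1}}.
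$$

Similarly $\sqrt s\,\zeta\cdot\zeta^{t+1}\approx q_0/(1-q_0)$. This proves (6) at time $t+1$. ∎

**Fixed point:** The fixed-point equation of (4) can be written as

$$
q=s(1-q)+\alpha\,\psi(q)\,\frac{1-K(q)}{\theta+1-K(q)}. \tag{10}
$$

Its right side is nonincreasing in $q$. If $\theta>0$ or $\alpha<2^D$, there is a unique solution $q(\alpha,s,\theta)\in[0,1)$. It is continuous in the parameters and is the limit of $q_t$. Otherwise there is no solution below 1, and $q_t\to1$. In particular $q_t\to q_*$ when $s=\theta=0$. This proves part 1 of Theorem 1.

## III. Free energy and phase transitions

For $\theta>0$, the replica symmetric free energy of the wide model, normalized as a mutual information, is

$$
\phi_{\rm RS}(q)=\frac\alpha2\log\Big(1+\frac{1-K(q)}\theta\Big)-\frac{q+\log(1-q)}2+\frac{s(1-q)}2 .
$$

Its derivative has the sign of the left side of (10) minus the right side. So its unique minimizer is $q(\alpha,s,\theta)$. Call the minimum $\phi(\alpha,s)$. The envelope theorem gives $\partial_s\phi=(1-q)/2$ and

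$$
\phi(\alpha,s)=\frac12\log(1+s)+\frac12\int_0^\alpha\log\Big(1+\frac{1-K(q(\alpha',s,\theta))}\theta\Big)d\alpha'. \tag{11}
$$

Since $q\ge s/(1+s)$, the integral vanishes as $s\to\infty$. Therefore

$$
i_\theta(s):=\frac12\int_0^s\Big(\frac1{1+s'}-1+q(\alpha,s',\theta)\Big)ds'\ \longrightarrow\ \phi(\alpha,0)\qquad(s\to\infty). \tag{12}
$$

This free energy does not see that the hidden layers are discrete. Exhaustive search can use discreteness, and we show that efficient algorithms cannot.

**Exhaustive search:** We prove part 3. Suppose that a list $\mathcal L$, depending only on the $G_\ell$, contains $h$ with high probability. Let $\hat h\in\mathcal L$ minimize $|y-W\hat h|$. With high probability, $|W(\hat h-h)|\le4\sqrt{\Delta m}$.

A given $h'$ with $|h'-h|\ge\nu$ satisfies this inequality with probability at most $(C\sqrt\Delta/\nu)^m$. Hence $\hat h\approx h$ whenever

$$
\limsup\frac{\log|\mathcal L|}{n\log n}<\frac{\alpha b}2 .
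$$

Let $J$ be the Jacobian of $F_0$ at $0$. Lemma 3 gives $\|J\|=O(1)$ and $J^{\top}h\approx K'(0)x$. So $J^{\top}\hat h/K'(0)\approx x$.

Since $h^1$ determines $h$, it suffices to list the values of $h^1$. If $\delta=0$, there are at most $2(eN_1/n)^n$ of them [23]. This gives the first claim.

If $\delta>0$ and $N_1\delta=O(n\log n)$, round $x$ to a point $\tilde x$ of an $N_1^{-2}$-net of the ball of radius 2. With high probability this leaves $h^1$ unchanged. Given $\tilde x$, the resulting pattern $\tilde h^1$ has surprisal $-\log\mathbb P(\tilde h^1\mid\tilde x,G_1)$ equal to a sum of $N_1$ i.i.d. terms with first two moments $O(\delta)$. By Chebyshev's inequality, it is at most $Cn\log n$ with high probability. Each net point has at most $e^{Cn\log n}$ such patterns, and there are $e^{O(n\log n)}$ net points. This gives the second claim. ∎

**Lattice weights:** In the rest of this section we assume the hypotheses of part 2. We also assume $\alpha<2^D$, since otherwise there is nothing to prove.

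Let $\varepsilon=1/\log n$. For $\varrho\in\mathbb R/\mathbb Z$, let $\mathcal D_\varrho$ be the law on $\varepsilon(\mathbb Z+\varrho)$ with weights proportional to $e^{-w^2/2}$. It can be sampled efficiently. Poisson summation gives, for complex $t$,

$$
\frac\varepsilon{\sqrt{2\pi}}\sum_{w\in\varepsilon(\mathbb Z+\varrho)}e^{-w^2/2+itw}=\sum_{j\in\mathbb Z}e^{-(t-2\pi j/\varepsilon)^2/2}\,e^{2\pi ij\varrho}.
$$

Write $\mathrm{negl}$ for $n^{-\omega(1)}$. Uniformly in $\varrho$, this expression is $1+\mathrm{negl}$ at $t=0$. A variable $w\sim\mathcal D_\varrho$ has mean $\mathrm{negl}$ and variance $1+\mathrm{negl}$, and

$$
\begin{aligned}
\mathbb Ee^{tw}&\le(1+\mathrm{negl})\,e^{t^2/2}&&(t\in\mathbb R),\\
|\mathbb Ee^{itw}|&\le(1+\mathrm{negl})\,e^{-t^2/4}&&(|t|\le\pi/\varepsilon).
\end{aligned}\tag{13}
$$

The last bound uses $|t-2\pi j/\varepsilon|\ge\pi|j|/\varepsilon\ge|t|$ for $j\ne0$.

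Take the LWE dimension $k=\lceil\sqrt n\rceil$, and choose $c$ so large that $mN\beta^2/\Delta\to0$. Draw $S\in\mathbb Z_Q^{m\times k}$ and $M\in\mathbb Z_Q^{k\times N}$ uniformly. Given these, draw independent entries

$$
V_{\mu j}\sim\mathcal D_{(SM)_{\mu j}/Q},\qquad E_{\mu j}\sim\mathcal N(0,\varepsilon^2\beta^2).
$$

**Lemma 4.** *Let $\theta\ge\Delta$. Consider a bounded efficient statistic of $x,h,T_s$, the $G_\ell$ and the pair $(W,\ Wh+\sqrt\theta z)$. Its mean changes by $o(1)$ if this pair is replaced by $(V+E,\ Vh+\sqrt\theta z)$.*

*Proof.* Given an array $(\varrho_{\mu j})$, sample a matrix with independent entries $\mathcal D_{\varrho_{\mu j}}$. If the array is uniform, the result is within $\mathrm{negl}$ of $W$ in total variation.

By LWE and a hybrid argument over the $m$ rows, a uniform array is indistinguishable from $SM/Q+E/\varepsilon \bmod 1$. For this array, the sampled matrix minus $E$ has the law of $V$ tilted by $\exp(-\sum E_{\mu j}V_{\mu j})$. By (13), the tilt has expected relative entropy at most $mN\beta^2+\mathrm{negl}=o(1)$. Thus efficient tests distinguish $W$ from $V+E$ with advantage $o(1)$.

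A test can sample all the other variables itself. Finally, removing $Eh$ from the output costs relative entropy $\mathbb E|Eh|^2/(2\theta)=o(1)$. ∎

From now on, information quantities and Bayes estimators are conditioned on $\mathcal W=(S,M,V,E,G_1,\dots,G_D)$. Set

$$
Y=Vh,\qquad Y_\theta=Y+\sqrt\theta\,z.
$$

For $O\in\{Y,Y_\theta\}$, let $\mathrm{mmse}_O(s)$ be the least MSE for $x$ given $O$ and $T_s$. The I-MMSE identity [24] states that $\frac{d}{ds}I(x;T_s\mid O)=\frac n2\mathrm{mmse}_O(s)$. Hence

$$
\frac1nI(O;T_s)=\frac12\int_0^s\Big(\frac1{1+s'}-\mathrm{mmse}_O(s')\Big)ds'. \tag{14}
$$

Apply Lemma 4 to the squared error truncated at 16. It shows that every efficient estimator in the original model has

$$
\mathrm{MSE}\ge\mathrm{mmse}_Y(0)-o(1). \tag{15}
$$

It remains to bound the right side.

**Constant noise:** We first bound the information in $Y_\theta$. The argument uses only the performance of an efficient algorithm, so it applies to the lattice weights.

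**Lemma 5.** *For fixed $\theta,s>0$, $\limsup\frac1nI(Y_\theta;T_s)\le i_\theta(s)$.*

*Proof.* Proposition 2 and Lemma 4 give $\limsup\mathrm{mmse}_{Y_\theta}(s')\le1-q(\alpha,s',\theta)$ for every $s'$. For $s_1>s$, identity (14), Fatou's lemma and data processing then give

$$
\limsup\frac1nI(Y_\theta;T_s)-i_\theta(s)\le\limsup\frac1nI(Y_\theta;h)-i_\theta(s_1). \tag{16}
$$

Fix $\alpha'<\alpha$. Run (5), without side information, on the first $\lfloor\alpha'n\rfloor$ rows of $V+E$ and $Y_\theta$. For $\mu>\alpha'n$, predict the $\mu$-th output by $V_\mu\cdot f^t$. Given $(S,M)$, the row $V_\mu$ is independent of $(h,f^t)$. The mean-squared prediction error is therefore

$$
\theta+\mathbb E|h-f^t|^2+o(1).
$$

By Proposition 2 and Lemma 4, this tends to $\theta+1-K(q(\alpha',0,\theta))$ as $n\to\infty$ and then $t\to\infty$.

Now apply the chain rule to the differential entropy of $Y_\theta$, and bound each term by the entropy of a Gaussian whose variance is the prediction error. Taking $\alpha'$ on a fine grid and using (11), we obtain

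$$
\limsup\frac1nI(Y_\theta;h)\le\phi(\alpha,0).
$$

Let $s_1\to\infty$ in (16) and use (12). ∎

**Roughness of the hidden layers:** To remove the noise, we use the fact that sign layers pull nearby inputs apart.

Let $(x,h)$ and $(x',h')$ be conditionally independent copies given $T_s$ and $\mathcal W$. Let $p$ be the fraction of coordinates in which $h$ and $h'$ differ. Put $\eta=2\varepsilon/\sqrt N$ and $\mathcal B=[-\pi/\eta,\pi/\eta]^m$, and define

$$
\mathcal M(B)=\mathbb E\Big[\mathbf 1_{|x|,|x'|\le2}\int_{\omega\in\mathcal B,\ |\omega|\ge B\sqrt m}e^{-p|\omega|^2}\frac{d\omega}{(2\pi)^m}\Big].
$$

**Lemma 6.** *Fix $s$. Then $\mathcal M(0)\le e^{O(n)}$. For every $C$ there is a constant $B\ge1$ such that $\mathcal M(B)\le e^{-Cn}$ for large $n$.*

*Proof.* The integral is at most

$$
\min\big\{\eta^{-m},\ p^{-m/2}e^{-pB^2m/2}\big\},\qquad\text{and}\qquad \eta^{-m}=N^{(1+o(1))m/2}. \tag{17}
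$$

Let $\vartheta$ be the angle between $x$ and $x'$, capped at $\pi/2$. Given $x$, the vector $x'$ is Gaussian with mean $q_0x$ and covariance $(1-q_0^2)I_n/n$. Its component orthogonal to $x$ is independent of its parallel component, and has norm at most $t$ with probability at most $(Ct)^{n-1}$. Since $\mathbb E|x'|^{n-1}\le C^n$, it follows that

$$
\mathbb P(\vartheta\le t)\le(C_st)^{n-1}. \tag{18}
$$

Let $\bar\vartheta\ge\vartheta$ be the angle between $(x,\delta,0)$ and $(x',0,\delta)$. Let $p_\ell$ be the fraction of disagreements in layer $\ell$. Given the previous layers, $N_\ell p_\ell$ is binomial. Its success probability is $\bar\vartheta/\pi$ for $\ell=1$, and

$$
\frac1\pi\arccos(1-2p_{\ell-1})\ge\frac2\pi\sqrt{p_{\ell-1}}\qquad(\ell>1).
$$

As long as each binomial is at least half its mean, induction gives $\pi^2p_\ell\ge\bar\vartheta^{\,2^{1-\ell}}$. Chernoff's bound therefore yields

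$$
\mathbb P\Big(p<\tfrac1{10}\vartheta^{\,2^{1-D}}\ \Big|\ x,x'\Big)\le\sum_{\ell=1}^D\exp\big(-N_\ell\,\bar\vartheta^{\,2^{1-\ell}}/40\big). \tag{19}
$$

We claim that the event in (19) contributes only $e^{-\Omega(n\log n)}$ to $\mathcal M(0)$.

Under (H1), choose $\gamma$ with $\alpha a_D/2<\gamma<\min_\ell2^{\ell-1}(a_\ell-1)$. By (18), $\mathbb P(\vartheta\le n^{-\gamma})\le n^{-(\gamma-o(1))n}$. For larger angles, (19) is at most $\exp(-n^{1+\Omega(1)})$.

Under (H2), $|x|\le2$ implies $\bar\vartheta\ge\delta/3$. So (19) is at most $De^{-N\delta/120}\le DN^{-(16/15)2^{D-1}n}$.

In both cases, multiplying by $\eta^{-m}$ proves the claim.

Outside this event, use the second bound in (17). By (18) and a dyadic decomposition, the angles $\vartheta\le\vartheta_0$ contribute at most

$$
C^n\,\vartheta_0^{\,n-1-m2^{-D}}.
$$

Because $\alpha<2^D$, this decays at any prescribed exponential rate if the constant $\vartheta_0$ is small enough. The angles $\vartheta>\vartheta_0$ contribute at most $C_{\vartheta_0}^n\exp(-c_{\vartheta_0}B^2n)$. Both statements follow. ∎

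**Removing the noise:**

**Lemma 7.** *For fixed $s>0$, $\ \lim_{\theta\to0}\limsup_{n\to\infty}\frac1nI(Y;T_s\mid Y_\theta)=0$.*

*Proof.* Take $\theta\le1$.

*Step 1: a density ratio.* Let $\tilde h=(\sqrt Nh+\mathbf 1)/2\in\{0,1\}^N$, and set

$$
\tau=\big(M\tilde h\bmod Q,\ \mathbf 1_{|x|\le2}\big).
$$

This variable takes at most $2Q^k=e^{o(n)}$ values. Since $V\tilde h\in\varepsilon(\mathbb Z^m+SM\tilde h/Q)$, the vector $Y$ lies in a coset of $\eta\mathbb Z^m$ determined by $\tau$ and $\mathcal W$. On this coset, let $P_\tau(v)$ be the joint probability of $Y=v$ and of the value $\tau$, given $T_s$ and $\mathcal W$.

Write $\mathcal N_\theta$ for the density of $\mathcal N(0,\theta I_m)$. Compare the law of $Y$ given $(Y_\theta,\tau,T_s)$ with the law on the coset proportional to $\eta^m\mathcal N_\theta(Y_\theta-v)$. The latter does not depend on $T_s$, and its normalizer is at most $(1+\eta/\sqrt\theta)^m=e^{o(n)}$. The variational upper bound on mutual information gives

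$$
I(Y;T_s\mid Y_\theta)\le\mathbb E\log\mathcal R+o(n),\qquad \mathcal R=\frac{\eta^{-m}P_\tau(Y)}{(P_\tau*\mathcal N_\theta)(Y_\theta)}. \tag{20}
$$

Keeping only the term $v=Y$ in the denominator shows that $\log\mathcal R\le O(n\log n)+|z|^2/2$. We may therefore discard events of exponentially small probability.

In particular, we assume $|x|\le2$ and $|z|^2\le2m$. By the first bound in (13), we may also assume $|Y_\theta|^2\le Cm$. This ball has volume $e^{O(m)}$, and the denominator in (20) is the conditional density of $(Y_\theta,\tau)$ at its realized value. So we may further assume

$$
(P_\tau*\mathcal N_\theta)(Y_\theta)\ge e^{-C_1m}, \tag{21}
$$

with $C_1$ an absolute constant.

*Step 2: analytic interpolation.* Let $\hat P_\tau(\omega)=\sum_vP_\tau(v)e^{i\omega\cdot v}$. For complex $|t|\le1/4$, continue the Gaussian density analytically and define

$$
\begin{aligned}
\Psi(t)&=\sum_vP_\tau(v)\,\mathcal N_{\theta(1-t^2)}\big(Y+(1-t)\sqrt\theta z-v\big)\\
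&=\int\hat P_\tau(\omega)\,e^{-i\omega\cdot Y}\,\mu_t(\omega)\,\frac{d\omega}{(2\pi)^m},
\end{aligned}
$$

where

$$
\mu_t(\omega)=\exp\big(-i(1-t)\sqrt\theta\,\omega\cdot z-\theta(1-t^2)|\omega|^2/2\big).
$$

Then $\Psi(0)$ is the denominator in (20). For $|t|\le1/4$ we have $|\mu_t(\omega)|\le e^{m-\theta|\omega|^2/4}$.

Split the integral as $\Psi_1+\Psi_2+\Psi_3$, over the ball $|\omega|<B\sqrt m$, the rest of $\mathcal B$, and the complement of $\mathcal B$. The ball lies in $\mathcal B$ for large $n$. The first two parts are entire in $t$. Since $\mu_1=1$, Fourier inversion on the coset shows that $\Psi_1(1)+\Psi_2(1)$ is the numerator in (20).

*Step 3: high frequencies.* Outside $\mathcal B$ we have $|\omega|^2\ge N$. So for $|t|\le1/4$ and large $n$,

$$
|\Psi_3(t)|\le e^{C_\theta m-\theta N/8}\le\Psi(0).
$$

In the next two displays, sums run over the values of $\tau$ with $|x|\le2$. Expand the square using two copies, and average over $V$ first. For $\omega\in\mathcal B$ we have $|\omega_\mu(h_j-h_j')|\le\pi/\varepsilon$, so (13) gives

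$$
\mathbb E\sum_\tau|\hat P_\tau(\omega)|^2=\mathbb E\big[\mathbf 1_{|x|,|x'|\le2}\,\mathbf 1_{\tau=\tau'}\,e^{i\omega\cdot V(h-h')}\big]\le2\,\mathbb E\big[\mathbf 1_{|x|,|x'|\le2}\,e^{-p|\omega|^2}\big].
$$

Fix $z$, and fix $t$ with $t=1$ or $|t|=1/4$. Regard $\Psi_2(t)$ as a function of $\tau$ and $Y=v$. The Cauchy–Schwarz inequality and Parseval's identity give

$$
\begin{aligned}
\mathbb E\big[|\Psi_2(t)|\,\mathbf 1_{|x|\le2}\big]
&\le\Big(\mathbb E\sum_{\tau,v}\eta^{-m}P_\tau(v)^2\Big)^{1/2}\Big(\mathbb E\sum_{\tau,v}\eta^m|\Psi_2(t)|^2\Big)^{1/2}\\
&\le2e^m\sqrt{\mathcal M(0)\mathcal M(B)}.
\end{aligned}
$$

By Lemma 6, we can choose $B$, independently of $\theta$, so that this is at most $e^{-(C_1+1)m}$. Cauchy's formula bounds $\sup_{|t|\le1/8}|\Psi_2(t)|$ by twice the mean of $|\Psi_2|$ on $|t|=1/4$. By Markov's inequality and (21), we may therefore assume

$$
|\Psi_2(1)|\le\Psi(0),\qquad \sup_{|t|\le1/8}|\Psi_2(t)|\le\Psi(0). \tag{22}
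$$

*Step 4: three circles.* Put $\Lambda=\log(1/\theta)$, $r=\Lambda^{-2}$ and $R=1/(B\sqrt\theta)$. Take $\theta$ so small that $r\le1/8$, $R>1$ and $\Lambda\ge C_1$.

On $|t|=R$, we have $|\mu_t(\omega)|\le e^{2m}$ throughout the ball. Hence, by (21),

$$
|\Psi_1(t)|\le(e^2B)^m\le e^{C_2m}\,\Psi(0),
$$

where $C_2$ does not depend on $\theta$.

On $|t|=r$, write $z'=(Y_\theta-v)/\sqrt\theta$. The term indexed by $v$ in $\Psi(t)$ is the corresponding term in $\Psi(0)$, multiplied by

$$
(1-t^2)^{-m/2}\exp\frac{2t\,z\cdot z'-t^2(|z|^2+|z'|^2)}{2(1-t^2)}.
$$

This factor has modulus at most $e^{3rm+r|z'|^2}$. The terms with $|z'|^2\le4\Lambda m$ therefore total at most $e^{7m/\Lambda}\Psi(0)$. The others total at most

$$
(2\pi\theta)^{-m/2}\,e^{3rm-3\Lambda m/2}\le e^{-\Lambda m}\le\Psi(0).
$$

Together with Step 3, this gives $|\Psi_1(t)|\le4e^{7m/\Lambda}\Psi(0)$ on $|t|=r$.

Hadamard's three-circle theorem now yields

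$$
|\Psi_1(1)|\le4\,\Psi(0)\exp\Big(\frac{7m}\Lambda+C_2m\,\frac{\log(1/r)}{\log(R/r)}\Big).
$$

With (22), we conclude that $\log\mathcal R\le Cm(\log\Lambda)/\Lambda+O(1)$, where $C$ does not depend on $\theta$. The lemma follows from (20). ∎

**The lower bound:** We have

$$
I(Y;T_s)\le I(Y_\theta;T_s)+I(Y;T_s\mid Y_\theta).
$$

Apply Lemmas 5 and 7, and let $\theta\to0$ using the continuity of $q(\alpha,s,\theta)$. By (14),

$$
\liminf_{n\to\infty}\int_0^s\mathrm{mmse}_Y(s')\,ds'\ge\int_0^s\big(1-q(\alpha,s',0)\big)\,ds'.
$$

The integrand on the left is at most $\mathrm{mmse}_Y(0)$. Dividing by $s$ and letting $s\to0$ gives $\liminf\mathrm{mmse}_Y(0)\ge1-q_*$. By (15), this proves part 2 and completes the proof of Theorem 1. ∎

## IV. Results for selected problems

All statements about efficient estimators in this section assume LWE.

**Two-layer decoder:** Take $D=1$, $\delta=0$, $N=\lceil n^a\rceil$ and $b>a>1$. This is the last example of [1], with a Gaussian signal and a wide hidden layer. In the window

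$$
\frac{2(a-1)}b<\alpha<\frac{2(a-1)}a,
$$

the MMSE tends to zero. The infimum of the limiting MSE over efficient estimators is exactly $1-\cos\varphi$, where $\varphi\in(0,\pi/2)$ solves

$$
\alpha=\frac{\varphi\cos\varphi}{\tan(\varphi/2)}.
$$

For example, take $N=n^2$, $\Delta=n^{-3}$ and $\alpha=\pi/\sqrt{12}$. Exhaustive search then has vanishing error, and the optimal efficient error is $1/2$. The window contains any given $\alpha\in(0,2)$ once $a$, and then $b$, are large enough.

**Deep decoder of nearly linear width:** Take any fixed depth, all widths equal to $N=\lceil n\log^2n\rceil$, and $\delta=2^{D+6}n\log N/N$, which is of order $1/\log n$. The optimal efficient error is $1-q_*$ for every $\alpha$. Arbitrarily small error is therefore efficiently attainable if and only if

$$
\alpha\ge2^D.
$$

By contrast, the MMSE vanishes as soon as $\alpha>C_D/b$, for a constant $C_D$. Each hidden layer thus doubles the computational threshold, while the information-theoretic threshold can be made arbitrarily small by increasing $b$. At fixed $\alpha$, (3) gives $q_*\le\alpha(2/\pi)^D$. So the fraction of the signal variance that can be explained efficiently decays exponentially with depth.

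**Deep decoder without hidden noise:** Take $\delta=0$ and widths that decrease towards the output, with exponents $a_\ell=1+2^{D-\ell}(a-1)$. The MMSE vanishes and the optimal efficient error is $1-q_*>0$ throughout

$$
\frac{2^D(a-1)}b<\alpha<\frac{2^D(a-1)}a.
$$

**Limits of the result:** Some output noise is necessary. With exact outputs, lattice reduction recovers the binary vector $h$ in polynomial time [25], and then $x$ follows as in Section III. Theorem 1 shows that, under (H1) or (H2), any inverse-polynomial noise removes all such gains.

The theorem does not cover the scaling of [1], in which the widths are proportional to $n$ and the noise is constant. The lattice weights still allow about $\frac12\log N$ nats per output, so our argument needs the hidden layers to carry entropy of order $n\log n$. Hardness in the proportional regime is not settled here.
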